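# Facility location with capacity and minimum load constraints: intersecting the convex hulls loses only a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider metric facility location with splittable demands in which all facilities have the same capacity and the same minimum load. We prove that every point in the intersection of the capacity hull and the minimum load hull can be moved into the hull with both constraints. The facility variables do not change, and the assignment cost grows by at most an absolute constant factor. This gives a polynomial-time constant-factor approximation that violates neither constraint, allows arbitrary opening costs and bounds on the number of facilities, and loses no factor on the opening costs.

**Keywords:** Facility location; Minimum load constraints; Residual capacity inequalities; Convex hull; Approximation algorithms

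## 1. Introduction

Let $V$ be a finite set with a metric $d$, where distinct points may be at distance zero, and let $a_v\ge0$ be the demand of point $v$. Identical facilities with capacity $u>0$ and minimum load $\ell$, $0\le\ell\le u$, can be installed in integer numbers. Point $w$ also has an existing capacity $u^0_w$ and an existing minimum load $\ell^0_w$, with $0\le\ell^0_w\le u^0_w$. Let $y_w$ be the number of facilities at $w$ and $x_{vw}$ the demand of $v$ served at $w$. The constraints are

$$\sum_w x_{vw}=a_v\quad (v\in V),\qquad x\ge0,\quad y\ge0,\tag{1}$$
$$\sum_v x_{vw}\le u^0_w+uy_w\quad (w\in V),\tag{2}$$
$$\sum_v x_{vw}\ge \ell^0_w+\ell y_w\quad (w\in V).\tag{3}$$

Let $X_C$ be the set of solutions of (1) and (2) with $y$ integer, let $X_L$ be defined in the same way by (1) and (3), and let $X_{LC}=X_C\cap X_L$. The assignment cost is $d\cdot x=\sum d(v,w)x_{vw}$.

For a single point $w$, constraints (2) and (3) and the bounds $0\le x_{vw}\le a_v$ define a splittable flow arc set. Magnanti et al. [1] describe its convex hull with a capacity constraint alone. Yaman [2] proves that the hull with both constraints is the intersection of the two one-sided hulls, and asks whether this persists for arc sets with more integer variables. We study the corresponding question for the whole location problem, which has one integer variable at every point.

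Constant-factor approximations are known for facility location with capacities alone [3,4] and with minimum loads alone [5,6]. For the two together, Friggstad et al. [7] obtain a constant factor by violating both bounds. For uniform bounds, Grover et al. [8] respect the minimum loads and exceed the capacities by a factor of $5/2$. A limit of $k$ facilities causes a similar difficulty. Li [9] obtains a constant factor for uniform capacitated $k$-median with $(1+\epsilon)k$ facilities, Byrka et al. [10] do so with capacities $(1+\epsilon)u$, and Dai and Li [11] simplify both kinds of algorithm. Without violations, tree embeddings give a factor of $O(\log k)$ [12].

We show that $\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$ is within an absolute constant factor of $\operatorname{conv}(X_{LC})$ in assignment cost, with $y$ held fixed. The proof is a rounding procedure that preserves the expected value of every $y_w$. It therefore gives a constant-factor approximation with no violations and with arbitrary opening costs. When there is no minimum load, or when the minimum load equals the capacity, it also handles a matroid constraint. All results require a common $u$, a common $\ell$ and splittable demands, except that unit demands need not be split when the bounds are integers. The constant is very large.

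We use several known tools: rounding or separating within the ellipsoid method [13,4,9], greedy selection of well-separated centers [14], moat arguments [15,16], and the grouping of centers in [9,10]. The main new step is the contraction procedure of Section 2.3.

Section 2 proves the intersection theorem, Section 3 derives the algorithms, and Section 4 concludes.

## 2. Intersection of the two convex hulls

All data are rational, and $O(\cdot)$ hides absolute constants only.

**Theorem 1.** *There is an absolute constant $\gamma$ with the following property. Given a rational solution $(\bar x,\bar y)$ of (1)–(3), one can find in polynomial time either*

*(a) a linear inequality that is valid for $X_C$ or for $X_L$ and is violated by $(\bar x,\bar y)$, or*

*(b) a convex combination $(x,\bar y)$ of points of $X_{LC}$ with $d\cdot x\le\gamma\,d\cdot\bar x$. In each of these points, every $y_v$ and the sum $\sum_v y_v$ equal their values at $\bar y$ rounded up or down.*

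*In particular, (b) holds if $(\bar x,\bar y)\in\operatorname{conv}(X_C)\cap\operatorname{conv}(X_L)$.*

### 2.1. Reduction to one family of constraints

We write $b(S)=\sum_{v\in S}b_v$. Closed and open balls are $B(v,t)$ and $B^\circ(v,t)$, and "Lipschitz" means 1-Lipschitz.

A *flow* $x$ is a nonnegative vector on ordered pairs of points, and $\operatorname{div}x$ is its net outflow. Let $x[A,B]$ be the total flow between $A$ and $B$ in both directions, and let $x[A]$ be the flow between $A$ and its complement. For Lipschitz $\phi$ we have $|\phi\cdot\operatorname{div}x|\le d\cdot x$ and $\int x[\{\phi>t\}]\,dt\le d\cdot x$.

For $b(V)\le0$, define
$$W(b)=\min\{d\cdot x:\operatorname{div}x\ge b\}=\max\{\phi\cdot b:\phi\ge0\text{ Lipschitz}\}.$$
When $b(V)=0$ we also write $\|b\|$. For $\alpha\in\mathbb Q^V$, let
$$Z(\alpha)=\{(x,y):x\text{ a flow},\ y\in\mathbb Z^V,\ s:=y-\alpha+\operatorname{div}x\ge0\}.$$
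We call $s$ the *slack*. Neither $\alpha$ nor $y$ is restricted in sign.

**Proposition 1.** *Let $\bar x$ be a flow and $\bar y\in\mathbb Q^V$, with slack $\nu=\bar y-\alpha+\operatorname{div}\bar x\ge0$. Put $C=d\cdot\bar x$. In polynomial time one can find either a valid inequality for $Z(\alpha)$ violated by $(\bar x,\bar y)$, or a vector $y^*$ with $y^*(V)=\bar y(V)$, a laminar family $\mathcal L$ containing $V$ and the singletons, and an affine function $\Theta$ such that*

*(i) $\|\bar y-y^*\|+\Theta(y^*)=O(C)$;*

*(ii) every integer $y$ with $\lfloor y^*(S)\rfloor\le y(S)\le\lceil y^*(S)\rceil$ for all $S\in\mathcal L$ satisfies $y(V)\ge\alpha(V)$ and $W(\alpha-y)\le\Theta(y)$.*

**Proof of Theorem 1.** Let $\Phi(y)$ be the least assignment cost for a given $y\ge0$. It is the minimum of $\|a-b\|$ over load vectors $b$ with $\ell^0+\ell y\le b\le u^0+uy$ and $b(V)=a(V)$. By duality it is the maximum, over Lipschitz $\phi$, of $\phi^+\cdot(a-u^0-uy)+\phi^-\cdot(\ell^0+\ell y-a)$. Hence
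$$\Phi(y)\le W(a-u^0-uy)+W(\ell^0+\ell y-a)\tag{4}$$
whenever both terms are defined.

Apply Proposition 1 to $(\bar x/u,\bar y)$ with $\alpha=(a-u^0)/u$. If $\ell>0$, apply it also to the reverse of $\bar x/\ell$ and to $-\bar y$, with $\alpha=(\ell^0-a)/\ell$. A violated inequality gives (a). Otherwise, denote the outputs by $(y^*,\mathcal L,\Theta)$ and $(-y^{**},\mathcal L',\Theta')$.

Build a network as follows.

- The family $\mathcal L$ forms an out-tree from a source to a first copy of $V$. The arc entering $S$ carries $y'(S)$ and has bounds $\lfloor y^*(S)\rfloor$ and $\lceil y^*(S)\rceil$.
- The family $\mathcal L'$ forms an in-tree from a second copy of $V$ to a sink. Its arcs carry $y''(S)$, with bounds given in the same way by $y^{**}$.
- Each copy of $V$ has arcs between all pairs, with costs $ud$ in the first copy and $\ell d$ in the second.
- An arc from the first to the second copy of $v$ carries $y_v\in[\lfloor\bar y_v\rfloor,\lceil\bar y_v\rceil]$.

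Add $u\Theta(y')+\ell\Theta'(-y'')$ to the cost. By (4), (ii) and the subadditivity of $W$, every integer flow has cost at least $\Phi(y)$. By (i), there is a fractional flow with $y=\bar y$ and cost $O(d\cdot\bar x)$. Writing it as a convex combination of integer flows gives (b).

If $\ell=0$, the last term of (4) is a constant no larger than $d\cdot\bar x$. In that case we omit the second tree and join the second copy directly to the sink. □

The rest of this section proves Proposition 1. **Whenever we apply a valid inequality for $Z(\alpha)$ to $(\bar x,\bar y)$, the algorithm first tests it and stops if it is violated.** Only polynomially many inequalities are tested. The first is $y(V)\ge\lceil\alpha(V)\rceil$.

Since $y(B)$ is an integer, $\operatorname{dist}(\alpha(B),\mathbb Z)\le x[B]+s(B)$ is valid for every $B\subseteq V$. At the given point it reads
$$\operatorname{dist}(\alpha(B),\mathbb Z)\le\kappa(B):=\bar x[B]+\nu(B).\tag{5}$$
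We fix the constants $K=100$, $L=31K$, $\delta=10^{-6}$ and $\sigma=10^{-7}$.

### 2.2. Two lemmas on flows

The first lemma says that thinly spread capacity is of little use in absorbing an integer vector.

**Lemma 1.** *On a finite set with metric $d'$, let $\rho\ge0$ be Lipschitz and let $m\ge0$ satisfy $m(B^\circ(v,\rho(v)))\le1/4$ for all $v$. Suppose that an integer vector $z$, a vector $\omega\ge0$ and a flow $f$ satisfy $z\le m+\omega+\operatorname{div}f$. Then every Lipschitz $\phi$ with $0\le\phi\le\rho$ satisfies*
$$\phi\cdot z\le24(d'\cdot f+\rho\cdot\omega).$$

**Proof.** Put $\theta(B)=f[B]+\omega(B)$. Call $v$ *light* if $\theta(B(v,t))\le1/4$ for some $0\le t<\rho(v)/4$, and *heavy* otherwise. Take one such ball for each light point.

Since $\theta(B\setminus B')+\theta(B'\setminus B)\le\theta(B)+\theta(B')$, one of any two intersecting sets can be replaced by its difference with the other without increasing $\theta$. We thus obtain disjoint sets $P$ that cover the light points and satisfy $\theta(P)\le1/4$ and $m(P)\le1/4$.

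For a set $A$ of light points, $z(A\cap P)\le1/2+f[A\cap P,P\setminus A]$. The left side is an integer, so it is at most $2f[A\cap P,P\setminus A]$. Summing gives $z(A)\le2f[A]$.

Let $\phi'$ be the minimum of $\phi$ and four times the distance to the heavy points. Integrating over its level sets gives $\phi'\cdot z\le8\,d'\cdot f$. The function $\psi=\phi-\phi'\ge0$ is 5-Lipschitz, so
$$\psi\cdot z\le\psi\cdot m+\rho\cdot\omega+5\,d'\cdot f.$$

Scan the heavy points with $\rho>0$ in nonincreasing order of $\rho$. Keep a point if its distance from each previously kept point $p$ is at least $\rho(p)/2$. If $\psi(v)>0$, then some heavy $w$ has $d'(v,w)<\rho(v)/4$, and so $\rho(v)<\frac43\rho(w)$. Hence $v\in B^\circ(p,\rho(p))$ for a kept point $p$ with $\rho(p)\ge\rho(w)$. It follows that $\psi\cdot m\le\frac13\sum_p\rho(p)$.

The balls $B^\circ(p,\rho(p)/4)$ are disjoint. Integrating $\theta(B(p,t))>1/4$ over $t<\rho(p)/4$ and summing gives $\frac1{16}\sum_p\rho(p)\le2\,d'\cdot f+\frac13\rho\cdot\omega$. These bounds add up to the claim. □

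**Lemma 2.** *Let $x$ be a flow on a finite set $T$, and let $b$ and $\nu'\ge0$ be vectors on $U\subseteq T$. One can find in polynomial time disjoint sets $A\subseteq U$, called regions, and flows $g_A$ inside them with $g_A[v,w]\le Kx[v,w]$, such that $e_A=b-\operatorname{div}g_A$ satisfies*
$$e_A(v)\ge K(x[v,T\setminus A]+\nu'_v)\qquad(v\in A),\tag{6}$$
$$b(B)\le K(x[B]+\nu'(B))+2\sum_Ae_A(A\cap B)\qquad(B\subseteq U).\tag{7}$$

**Proof.** Call $A$ *violated* if $b(A)>K(x[A]+\nu'(A))$. Using minimum cuts, repeatedly choose an inclusionwise minimal violated set among the points not yet used.

For nonempty $B\subseteq A$, the set $A\setminus B$ is not violated. Subtracting the two inequalities gives
$$b(B)+Kx[B,A\setminus B]\ge K(x[B,T\setminus A]+\nu'(B)).$$
This is the cut condition for the existence of $g_A$ satisfying (6).

For (7), let $B_0$ be the part of $B$ outside all regions. It is not violated, and $Kx[B_0,A\cap B]\le e_A(A\cap B)$ by (6). Add the bounds $b(A\cap B)\le e_A(A\cap B)+Kx[A\cap B,A\setminus B]$. □

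### 2.3. Contracting sets with small cuts

We maintain a partition of $V$ into *nodes* and a set $F$ of *bought* edges. Each node contains an *anchor*, a set of points connected by bought edges. Initially every point is a node and its own anchor, and $F=\emptyset$.

Let $d_F$ be the shortest-path metric in which bought edges have length zero. The distance between two nodes is the $d_F$-distance between their anchors. We identify a set of nodes with its union. The *potential* is the cost of $\bar x$ with these node distances, so it is initially $C$.

We also maintain $Y\in\mathbb Z^V$ such that $r=\alpha-Y$ has absolute value at most $1/2$ on every node. An iteration has three steps.

**Step 1: regions.** Apply Lemma 2 to the nodes with $x=\bar x$ and $\nu'=\nu$, once with $b=r$ and once with $b=-r$. Each node lies in at most two regions. For a subset $B$ of a region $A$,
$$e_A(B)\le1/4\quad\Longrightarrow\quad e_A(B)\le2K\bar x[B,A\setminus B].\tag{8}$$
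To see this, put $\beta=\bar x[B,A\setminus B]$. The claim is clear if $K\beta\ge1/4$. Otherwise $|r(B)|<1/2$, so (5) and (6) give $|r(B)|\le\beta+e_A(B)/K$. Now use $e_A(B)\le|r(B)|+K\beta$.

**Step 2: hubs of a set $S$ of nodes.** Call a region $A$ *rich* if $e_A(A\cap S)>1/4$. If no region is rich, $S$ has no hubs.

For rich $A$ and $v\in A\cap S$, let $\rho_A(v)$ be the least $t$ with $e_A(A\cap S\cap B(v,t))\ge1/8$. This function is Lipschitz. Let $R$ be the largest number such that the pairs $(A,v)$ with $\rho_A(v)\ge R$ have total mass $\sum e_A(v)\ge1/8$. Put
$$\phi_A=\min(\rho_A,R),\qquad\Lambda=\sum_{A\text{ rich}}\ \sum_{v\in A\cap S}e_A(v)\phi_A(v).$$
Then $R\le8\Lambda$, and the pairs with $\rho_A(v)>R$ have total mass below $1/8$.

For each rich $A$, scan the nodes with $\rho_A(v)\le R$ in nondecreasing order of $\rho_A$. Make $v$ a *hub* unless an earlier hub of $A$ is within distance $2\rho_A(v)$. Then *attach* each $v\in A\cap S$ to its nearest hub of $A$, provided that this hub is within $2\phi_A(v)$. The *star flow* $x_S$ sends $e_A(v)$ from each attached node to its hub.

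The star flow costs at most $2\Lambda$. Every node with $\rho_A(v)\le R$ is attached. A hub $h$ receives all of $A\cap S\cap B(h,\rho_A(h))$, so its attached mass is at least $1/8$.

Write $\kappa_S(B)=\kappa(B)+x_S[B]$. If $B\subseteq S$ contains no hub, then
$$|r(B)|\le5K\kappa_S(B).\tag{9}$$
Indeed, each term $e_A(A\cap B)$ of (7) is either bounded by (8) or exceeds $1/4$. In the second case $A$ is rich, and at least half of this mass is attached to hubs outside $B$.

**Step 3: selection and contraction.** Start with $S=V$. As long as a proper subset $S'$ of $S$ contains a hub of $S$ and has $\kappa_S(S')<\delta$, replace $S$ by $S'$ and repeat Step 2. Such a subset can be found by minimum cuts. It contains mass at least $1/8-\delta>2K\delta$ of some region, so that region is rich in $S'$ by (8). At the end,
$$\kappa_S(B)\ge\delta\quad\text{for every }B\subsetneq S\text{ containing a hub}.\tag{10}$$

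If $S$ has a hub and $\kappa(S)<\delta$, we *contract* it. We buy the edges of shortest paths forming a minimum spanning tree on its hubs. The set $S$ becomes a node, whose anchor is the union of the anchors of its hubs. We change $Y$ at one anchor point so that $|r(S)|\le1/2$.

Such a set contains at least two nodes, since (5) would give $e_A(v)\le(K+1)\delta<1/4$ for a single node $v$.

If no contraction takes place, then $S=V$ and the procedure stops. We call the hubs of this last iteration *final*.

**Lemma 3.** *The bought edges, and the star flows of the contracted sets and of the last iteration, have total cost $O(C)$.*

**Proof.** Consider the set $S$ at the end of an iteration, and suppose that it has hubs. Let $t(v)$ be the distance from $v$ to the hubs. Define
$$\chi=(3R-t)^+,\qquad\psi=(t-3R)^+,\qquad d'(v,w)=\min\{d_F(v,w),\chi(v)+\chi(w)\}.$$
Then $d'$ is a metric and $d'(v,w)+|\psi(v)-\psi(w)|\le d_F(v,w)$. Let $M$ and $M'$ be the costs of $\bar x$ inside $S$ under $d_F$ and $d'$.

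We first bound $\Lambda$. Fix a rich region $A$, obtained from $b=\varepsilon r$ with $\varepsilon=\pm1$, and put $B=A\cap S$. A node with $\rho_A(v)\le R$ has $\chi(v)\ge R$. It follows that $\phi_A$ is Lipschitz for $d'$. It also follows that the open $d'$-ball of radius $\phi_A(v)$ in $B$ has $e_A$-mass at most $1/8+1/8$.

Let $(x,y)\in Z(\alpha)$ and $z=\varepsilon(y-Y)$, aggregated over nodes. On $B$ we have $z=e_A+\operatorname{div}g_A+\varepsilon s-\varepsilon\operatorname{div}x$. Let $f$ be the restriction to $B$ of $g_A$ plus $x$, with $x$ reversed if $\varepsilon=1$. Then
$$|z-e_A-\operatorname{div}f|\le\omega,\qquad\text{where }\omega_v=s(v)+(x+g_A)[v,V\setminus B].$$
Apply Lemma 1 on $B$ with $m=e_A$ and $\rho=\phi_A$. Together with $e_A\le z-\operatorname{div}f+\omega$, it gives the valid linear inequality
$$\phi_A\cdot e_A\le25(d'\cdot f+\phi_A\cdot\omega).\tag{11}$$

At $(\bar x,\bar y)$, (6) gives $\omega_v\le e_A(v)/K+(K+1)\bar x[v,V\setminus S]$. Also $\bar x[S]<\delta$. Summing (11) over the rich regions yields
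$$\Lambda\le25\big(2(K+1)M'+\Lambda/K+2(K+1)\delta R\big).$$
Since $R\le8\Lambda$, we get $\Lambda\le100(K+1)M'$. For the last iteration this is $O(C)$, provided that the potential never increases, which we show next.

Suppose that $S$ is contracted. The potential drops by at least $M-E$, where $E=\sum_{v\in S}t(v)\,\bar x[v,V\setminus S]$.

For $\tau>0$, link two hubs if their distance is at most $2\tau$, and let $k(\tau)$ be the number of components. The nodes of $S$ within $\tau$ of each component form disjoint sets $B_1,\dots,B_{k(\tau)}$. By (10) and $\kappa(S)<\delta$, we have $\sum_i\kappa_S(B_i)-\kappa(S)\ge(k(\tau)-1)\delta$. Therefore
$$\sum_i(\bar x+x_S)[B_i,S\setminus B_i]\ge(k(\tau)-1)\delta+\bar x[\{v\in S:t(v)>\tau\},V\setminus S].\tag{12}$$

An arc $vw$ lies inside one $B_i$ once $2\tau\ge t(v)+t(w)+d_F(v,w)$. Its contribution to the integral of the left side is thus at most its cost. The integral of $k(\tau)-1$ is half the cost $T$ of the spanning tree. Hence
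$$M+2\Lambda\ge E+\delta T/2.$$

For $\tau\ge3R$, the same argument applies to the single set $\{v\in S:t(v)\le\tau\}$, and no star arc leaves this set. Integration gives $\sum_{v,w\in S}\bar x_{vw}|\psi(v)-\psi(w)|\ge E-3\delta R$. Consequently
$$M-E\ge M'-3\delta R\ge\Big(\frac1{100(K+1)}-24\delta\Big)\Lambda.$$
The coefficient is positive. Thus both $\Lambda$ and $T$ are $O(M-E)$, and the drops in potential sum to at most $C$. □

Let $x^+$ be $\bar x$ plus the star flows of Lemma 3, with the ends of star arcs placed at anchor points. Put $\kappa^+(B)=x^+[B]+\nu(B)$, and from now on let $r$ refer to the final $Y$. Call $B\subseteq V$ *admissible* if it splits no anchor.

Inequality (9) holds one level at a time. The next lemma shows that its constant does not accumulate over the levels.

**Lemma 4.** *Let $B$ be admissible. If $B$ contains the anchor of a final hub, then $\kappa^+(B)\ge\delta/3$. Otherwise $|r(B)|\le L\kappa^+(B)$.*

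**Proof.** A *cluster* is a set that was a node at some time. Its children are the nodes contracted to form it. We add a formal root whose children are the final nodes.

Let $S$ be a cluster, and let $D\subseteq S$ be admissible and disjoint from the anchor of $S$. Put
$$I_S(D)=x^+[D,S\setminus D],\qquad o_S(D)=\kappa^+(D)-I_S(D).$$
Later star arcs meet $S$ only in its anchor, so $o_S(D)=\bar x[D,V\setminus S]+\nu(D)<\delta$. We claim that
$$o_S(D)\le I_S(D),\qquad\text{and}\qquad|r(D)|\le2I_S(D)\ \text{ if }I_S(D)\le2\delta.\tag{13}$$

We use induction; for a singleton, $D$ is empty. Let $D'$ be the union of the children $S_i$ whose anchors lie in $D$. It contains no hub of $S$, so $r(D')$ has not changed since the iteration that formed $S$. Let $D_i=(D\triangle D')\cap S_i$. Write $I_S(D)=I'+\sum_iI_{S_i}(D_i)$, where $I'$ counts the arcs between different children.

Applying (10) to $S\setminus D'$ gives
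$$o_S(D')\le I_S(D')\le I'+\sum_ix^+[D_i,S\setminus S_i].$$
Thus $o_S(D)\le o_S(D')+\sum_io_S(D_i)\le I'+\sum_io_{S_i}(D_i)\le I_S(D)$.

Next, $\kappa^+(D')\le\kappa^+(D)+\sum_i\kappa^+(D_i)\le4I_S(D)$. If $I_S(D)\le2\delta$, then (9) and induction give
$$|r(D)|\le(20K+2)I_S(D)<1/2.$$
So $|r(D)|$ is the distance of $\alpha(D)$ from $\mathbb Z$, and (5) improves the bound to $\kappa(D)\le2I_S(D)$. This proves (13).

Now let $B'$ be the union of the final nodes whose anchors lie in $B$. By (13), $\kappa^+(B')\le3\kappa^+(B)$. If $B'$ contains a final hub, then $\kappa^+(B')\ge\delta$, by (10) or because $V$ was not contracted in the last iteration. This proves the first statement.

Suppose that $B'$ contains no final hub, and put $\beta=x^+[B]$. For each cluster $S$, let $D_S$ be whichever of $B\cap S$ and $S\setminus B$ avoids its anchor. Abbreviate $I_S=I_S(D_S)$ and $o_S=o_S(D_S)$. At the root, let $D_S=B$ and $o_S=\nu(B)$.

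Proceeding upward, *mark* a cluster if either of the following holds:

- two of its children contain marked clusters;
- the arcs cut by $B$ that lie in it, but in no marked subcluster, have weight at least $\delta$.

At most $2\beta/\delta$ clusters are marked. Mark the root as well.

For marked $S$, we have $r(D_S)=r(D_S')+\sum_i\pm r(D_{S_i})$. By (9),
$$|r(D'_S)|\le5K\Big(I'_S+o_S+\sum_io_{S_i}\Big),$$
where $I'_S$ is the weight of the cut arcs between different children of $S$. There are two kinds of children.

- If $S_i$ contains no marked cluster, then $I_{S_i}<\delta$, and (13) gives $o_{S_i}\le I_{S_i}$ and $|r(D_{S_i})|\le2I_{S_i}$. These children are disjoint over all marked $S$.
- Otherwise $S_i$ contains a unique maximal marked cluster $T$, and $I_{S_i}-I_T<\delta$. The set $D=D_{S_i}\triangle D_T$ has $I_{S_i}(D)\le I_{S_i}-I_T+o_T<2\delta$. By (13), $r(D_{S_i})$ differs from $\pm r(D_T)$ by at most $4\delta$.

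Summing over the marked clusters and the root gives $|r(B)|\le5K(6\beta+\nu(B))+10\beta\le L\kappa^+(B)$. □

For a given $B$, this proof applies (5) to polynomially many explicit sets. So a set that contradicts the lemma yields a violated inequality.

### 2.4. An integer reference point

We return to the metric $d$ and choose a set $Q$ of *centers*. If $\nu(V)<\sigma$, take any single point. Otherwise let $\tau(v)$ be the least $t$ with $\nu(B(v,t))\ge\sigma$. Scan the points in nondecreasing order of $\tau$, and make $v$ a center unless an earlier center is within $4\tau(v)$.

Let $q(v)$ be a nearest center to $v$, and let $\lambda(v)=d(v,q(v))$. Then
$$\nu(B^\circ(v,\lambda(v)/4))<\sigma,\qquad d(q,q')>4\tau(q)\quad\text{for distinct centers }q,q'.\tag{14}$$

**Lemma 5.** *One can find $Y\in\mathbb Z^V$ and a flow $g$ with $d\cdot g=O(C)$ such that $|\alpha-\operatorname{div}g-Y|\le L\nu$ on $V\setminus Q$.*

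**Proof.** Form $x^\circ$ from $x^+$ by routing the star arcs along $d_F$-shortest paths, dropping their flow on bought edges, and adding one unit on each bought edge. By Lemma 3, $d\cdot x^\circ=O(C)$.

A set $B$ that cuts a bought edge has $x^\circ[B]\ge1$. Any other set is admissible and has $x^\circ[B]\ge x^+[B]$. Choose a *terminal* in the anchor of each final hub. By Lemma 4, every $B$ containing a terminal has $x^\circ[B]+\nu(B)\ge\delta/3$.

We connect the terminals to $Q$. Those with $\lambda=0$ cost nothing. Put $\mu(v)=\sum_wd(v,w)x^\circ[v,w]$, and for $\lambda(v)>0$ add a flow of $\mu(v)/\lambda(v)$ from $v$ to $q(v)$. The added flow costs at most $2d\cdot x^\circ$.

Let $B\subseteq V\setminus Q$ contain a terminal $p$ with $\lambda(p)>0$, and suppose that $x^\circ[B]<\delta/12$. For $t<\lambda(p)/4$, the set $B_t=B\cap B(p,t)$ has $x^\circ[B_t]\ge\delta/6$ by (14). So $x^\circ[B_t,B\setminus B_t]\ge\delta/12$. Integration gives
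$$\mu\big(B\cap B^\circ(p,\lambda(p)/4)\big)\ge\delta\lambda(p)/48.$$
Since $\lambda\le\frac54\lambda(p)$ on this ball, the added flow leaving $B$ is at least $\delta/60$.

The enlarged flow, multiplied by $60/\delta$, is therefore feasible for the cut relaxation of the Steiner tree problem with $Q$ contracted. A minimum spanning tree on the terminals and $Q$ costs at most twice this relaxation [15]. We buy such a tree, at cost $O(C)$.

Give bought edges infinite capacity and all other pairs capacity $Lx^\circ[v,w]$. A set $B\subseteq V\setminus Q$ that cuts no bought edge is admissible and avoids the anchors of the final hubs. By Lemma 4, $|r(B)|\le L(x^\circ[B]+\nu(B))$. Hoffman's circulation theorem [17] gives a flow $g$ with $|r-\operatorname{div}g|\le L\nu$ outside $Q$. Algorithmically, Lemma 4 is invoked only for the cut returned if the flow computation fails.

Finally, remove the integer part of $g$ on every bought edge and add its divergence to $Y$. The remaining flow costs $O(C)$. □

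Define
$$W_Q(b)=\min\{d\cdot x:\operatorname{div}x\ge b\text{ on }V\setminus Q\}=\max\{\phi\cdot b:\phi\text{ Lipschitz},\ 0\le\phi\le\lambda\}.$$

**Lemma 6.** *(a) One can find $\alpha'$ with $\|\alpha-\alpha'\|=O(C)$ and $\alpha'\le Y$ on $V\setminus Q$.*

*(b) Every $(x,y)\in Z(\alpha)$ satisfies $W_Q(Y-y)=O(d\cdot x+C)$.*

**Proof.** Outside $Q$ we have $Y-y\le L\nu+\operatorname{div}x-\operatorname{div}g$. Part (b) follows from Lemma 1 with $\rho=\lambda/4$ and $m=L\nu$, taking $\omega$ to be zero outside $Q$ and large on $Q$. Its hypothesis holds by (14), since $L\sigma<1/8$.

For (a), it suffices to show that $W_Q(b)=O(C)$ for $b=\alpha-\operatorname{div}g-Y$. Apply Lemma 2 to $b$ on $U=V\setminus Q$, with the flow $\bar x+g$ and $\nu'=0$. Integrating (7) over level sets gives
$$W_Q(b)\le K\,d\cdot(\bar x+g)+2\sum_A\lambda\cdot e_A.$$

Fix a region $A$ and a point $(x,y)\in Z(\alpha)$, and let $z=y-Y=b+s+\operatorname{div}g-\operatorname{div}x$. Let $f$ be the restriction to $A$ of $g$ plus the reverse of $x$, and let $\omega_v=(x+g)[v,V\setminus A]$. On $A$,
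$$z\le L\nu+s+\omega+\operatorname{div}f,\qquad e_A\le z+\omega-\operatorname{div}(f+g_A).$$

Let $\phi(v)$ be the minimum of $\lambda(v)/4$ and the least $t$, if any, with $s(B(v,t))\ge1/8$. Lemma 1 with $\rho=\phi$ and $m=L\nu+s$ gives $\phi\cdot e_A\le25(d\cdot f+\phi\cdot\omega)+d\cdot g_A$.

With $B_v=B^\circ(v,\lambda(v)/4)$, we have $\lambda(v)(1-8s(B_v))\le4\phi(v)\le\lambda(v)$. Hence the linear inequality
$$\sum_{v\in A}e_A(v)\lambda(v)\big(1-8s(B_v)\big)\le100\,d\cdot f+25\,\lambda\cdot\omega+4\,d\cdot g_A\tag{15}$$
is valid for $Z(\alpha)$.

At $(\bar x,\bar y)$ we have $s(B_v)<\sigma$ and $\omega\le e_A/K$. So (15) bounds $\lambda\cdot e_A$ by a constant times the cost of $\bar x+g$ inside $A$. Summing over the disjoint regions completes the proof. □

### 2.5. Proof of Proposition 1

Scale $d$ so that all nonzero distances exceed 1, and choose $J\ge0$ with $2^J$ at least the diameter. Put $N=1/\sigma$. Let $G_j$ be the graph on $Q$ that joins centers at distance at most $2^j$.

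**A laminar family.** We construct successively coarser partitions of $Q$ for $j=0,\dots,J$, starting with singletons. Every part at level $j$ is connected in $G_j$. It is either *small*, meaning a component of $G_j$ with fewer than $N$ centers, or *large*, meaning that it has at least $N$ centers.

At level $j$, the components of $G_j$ with fewer than $N$ centers become the small parts. In the other components, take the old large parts, together with a maximal disjoint family of $G_j$-connected unions of old small parts that have between $N$ and $2N$ centers. By maximality, each connected piece of what remains has fewer than $N$ centers. Add it to an adjacent chosen set. The diameters at level $j$ are at most
$$\max\{4N2^{j-1},2N2^j\}+2N2^j=4N2^j.$$

Extend the partition to a partition $\Pi_j$ of $V$. A point $v$ joins the part of $q(v)$ if $\lambda(v)\le2^{j-1}$, and is a singleton otherwise. Let $\mathcal L$ consist of all these parts, the singletons and $V$.

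Matching surpluses with deficits from the bottom up shows that, for $b(V)\le0$,
$$W(b)\le(8N+2)\sum_{j=0}^J2^j\sum_{S\in\Pi_j}b(S)^+.\tag{16}$$

Let $\sum'$ denote summation over the pairs $(j,S)$ with $S\in\Pi_j$ not large. Suppose that such an $S$ contains exactly one of a center $q$ and a point $v$. Then either $\lambda(v)>2^{j-1}$, or $2^j<d(q,q(v))\le2d(q,v)$. In both cases $d(q,v)>2^{j-1}$. Writing $\mathbf 1_v$ for a unit vector, we obtain
$$\sum\nolimits'2^j\,|(\mathbf 1_q-\mathbf 1_v)(S)|\le8\,d(q,v).\tag{17}$$

**Residual capacity inequalities.** Let
$$\pi(b,t)=\max\{0,\ b-t,\ (b-\lfloor b\rfloor)(\lceil b\rceil-t)\}.$$
This function interpolates $(b-t)^+$ linearly between integer values of $t$, and it is Lipschitz in $b$. It is the function behind the residual capacity inequalities [1] and Li's rectangle constraints [9]. Define the convex function
$$\Gamma(y)=\min\Big\{\|y-y'\|+\sum\nolimits'2^j\pi(\alpha'(S),y'(S)):\ y'(V)=y(V),\ y'\ge Y\text{ on }V\setminus Q\Big\}.$$

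Let $(x,y)\in Z(\alpha)$. By Lemma 6(b) and the integrality of flows, there is a feasible integer $y'$ with $\|y-y'\|=O(d\cdot x+C)$. Then $W(\alpha'-y')=O(d\cdot x+C)$. The vector $\alpha'-y'$ is positive only on $Q$, so an optimal transportation plan ships only from centers. Applying (17) to its shipments gives
$$\sum\nolimits'2^j\big(\alpha'(S)-y'(S)\big)^+\le8W(\alpha'-y').$$

Thus $\Gamma(y)\le\gamma_0(d\cdot x+C)$ is valid for $Z(\alpha)$, for an absolute constant $\gamma_0$. Since $\Gamma$ is the value of a linear program, a violation at $(\bar x,\bar y)$ gives a linear inequality by duality. Otherwise, let $y^*$ attain $\Gamma(\bar y)=O(C)$.

**Slack in the large parts.** If $\nu(V)<\sigma$, there are no large parts and we put $\alpha''=\alpha'$. Otherwise, let $b=y^*-\alpha'$. Its negative part $b^-$ is supported on $Q$, and $\|b-\nu\|=O(C)$. Take a transportation plan of this cost from $\nu+b^-$ onto $b^+$. Select the following shipments:

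- those of $b^-$, from a center $q$ to a point $v$;
- those of $\nu$, from a ball $B(q,\tau(q))$ with $q\in Q$ to a point $v\notin B(q,2\tau(q))$.

For each selected shipment, move the same amount of $\alpha'$ from $q$ to $v$, and call the result $\alpha''$. In both cases $d(q,v)$ is at most twice the length of the shipment. By (17),
$$\|\alpha''-\alpha'\|+\sum\nolimits'2^j|\alpha''(S)-\alpha'(S)|=O(C).\tag{18}$$

The vector $y^*-\alpha''$ consists of the unselected shipments, placed at their destinations, and the selected shipments of $\nu$, placed at their centers. So it is nonnegative and has mass at least $\sigma$ in every ball $B(q,2\tau(q))$.

A center $q$ in a large part at level $j$ has another center within $2^j$. By (14), $4\tau(q)<2^j$, and the part contains $B(q,2\tau(q))$. These balls are disjoint, so every large part $S$ has
$$y^*(S)-\alpha''(S)\ge N\sigma=1.$$

**Completion of the proof.** On the polytope defined by the bounds in (ii), the function
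$$\Theta(y)=\|\alpha-\alpha''\|+(8N+2)\sum\nolimits'2^j\pi(\alpha''(S),y(S))$$
is affine. Statement (i) follows from $\Gamma(\bar y)=O(C)$, Lemma 6(a) and (18).

An integer point $y$ of this polytope has $y(V)\ge\lfloor\bar y(V)\rfloor\ge\alpha(V)$, and $y(S)\ge\alpha''(S)$ for every large part $S$. Hence (16), applied to $\alpha''-y$, gives (ii). □

## 3. Applications

### 3.1. Facility location with capacity and minimum load constraints

Let $c\in\mathbb Q^V$ be a vector of opening costs. For integers $n_v\ge0$ and $k_1\le k_2$, define
$$X=\{(x,y)\in X_{LC}:y\le n,\ k_1\le y(V)\le k_2\}.$$

**Theorem 2.** *A deterministic polynomial-time algorithm either reports correctly that $X=\emptyset$, or finds $(x,y)\in X$ with*
$$c\cdot y+d\cdot x\le c\cdot y'+\gamma\,d\cdot x'\qquad\text{for all }(x',y')\in X.$$
*If $a,\ell,u,\ell^0,u^0$ are integral, then so is $x$.*

**Proof.** Take $\gamma$ integer and scale the data to integers. If $X\ne\emptyset$, the minimum of $c\cdot y+\gamma\,d\cdot x$ over $X$ is then an integer of polynomial size.

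For an integer $T$, consider the polytope $\operatorname{conv}(X)\cap\{c\cdot y+\gamma\,d\cdot x\le T\}$. It has polynomial facet complexity, so its nonemptiness can be decided with polynomially many calls to a separation oracle [18, Theorem 6.4.1].

At each query point, check (1)–(3), the bounds on $y$ and the objective bound, and then apply Theorem 1. In case (a), return the violated inequality. In case (b), all points of the convex combination lie in $X$, and one of them has $c\cdot y+d\cdot x\le T$; we stop with this point.

Each run therefore either finds such a point or shows that the polytope is empty. Binary search on $T$ gives the stated bound. Once $y$ is fixed, an optimal $x$ solves a transportation problem, which proves the last statement. □

For $c\ge0$ this is a $\gamma$-approximation. With unit demands, $n\in\{0,1\}^V$ and $\ell^0=u^0=0$, it applies to the lower- and upper-bounded facility location problem of [8] and violates neither bound.

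The result extends to the two-facility model of [2]. There, an integer number $y^0_w\in[0,n^0_w]$ of unit facilities, each of cost $c^0_w\ge0$, is added to the right sides of (2) and (3).

**Corollary 1.** *If the demands and all bounds are integers and $c\ge0$, the two-facility location problem has a polynomial-time $\gamma$-approximation without violations.*

**Proof.** Attach to each $w$ a pendant point at distance $c^0_w$. Give it existing capacity $n^0_w$, and no demand, minimum load or new facilities. Its load represents $y^0_w$ and is integral by Theorem 2. □

### 3.2. Matroid constraints

In the matroid median problem [19], the open facilities must form an independent set of a matroid on $V$. We assume that the matroid is given by an independence oracle.

**Theorem 3.** *Suppose that $\ell=0$, or that $\ell=u$ and $\ell^0=u^0$. Then Theorem 2 remains true when $X$ is the set of points of $X_{LC}$ in which $y$ is the incidence vector of an independent set.*

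**Proof.** Add the constraints of the matroid polytope to the tests made by the oracle. In both cases only the first application of Proposition 1 is needed. If $\ell=0$, the last term of (4) is constant. In the other case, the tested inequalities force $y(V)=\bar y(V)=\alpha(V)$, and $\Phi(y)=uW(\alpha-y)$.

Keep the first tree and the first copy of $V$ in the network of Theorem 1. Require the vector $y$ of net inflows at that copy to lie in the matroid polytope. The vectors $(y,-y(V))$ form an integral base polyhedron, so this is a submodular flow problem with integer bounds. It has an integer optimal solution that can be found in polynomial time [17, Chapter 60].

The point $\bar y$ is fractionally feasible. Hence the integer solution, after $x$ is optimized, has total cost at most $c\cdot\bar y+\gamma\,d\cdot\bar x$. The rest of the proof of Theorem 2 is unchanged. □

## 4. Conclusion

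For one arc, capacity and minimum load constraints can be convexified separately without loss. For metric facility location with one facility type, doing so costs only a constant factor in the assignment cost and nothing in the opening costs.

Three questions remain. The first is how small $\gamma$ can be. The second is whether the result holds when $u$ and $\ell$ depend on the site; inequality (5) needs a common unit. The third is whether more than two families of constraints can be intersected, as would be needed for several commodities or for a matroid together with general $\ell$ and $u$. Our final flow network accommodates only two.
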